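# One Label per Example Suffices: Efficient Multilabel Learning from Multiclass Annotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many datasets record one label per example although several apply. We show that the complete label sets can nevertheless be learned in polynomial time, under any input distribution, if they are linearly separable with a margin γ and the annotator obeys the regularity axiom of choice theory. First, for an annotator that picks a relevant label uniformly or with known weights, we give a parameter-free Perceptron whose precision and recall losses after n examples are at most 1/(γ√n), whatever the sizes of the label sets. Second, we treat biased annotators. Learning is polynomial for every known regular annotator and for unknown class weights. It is also polynomial for an entirely unknown regular annotator if the number of classes is bounded or every relevant label is reported with constant probability. Finally, assuming that Learning with Errors is hard, we show that the rate is essentially optimal, that the error caused by a bias η depending on the input is essentially η/γ, and that the conditions on the annotator cannot be dropped.

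**Index Terms.** Multilabel classification, single positive label, Perceptron, annotation bias, computational hardness

## 1 Introduction

Tagging one object in an image is much cheaper than listing all of them. Lapin, Hein, and Schiele [1] asked whether multilabel classifiers can be trained from such annotation, and how much is lost. Keeping only the label of the largest object, they measured a gap of about 2 points of mean average precision on Pascal VOC and more than 10 on MS COCO. The setting has since become known as single positive multilabel learning [2].

Its statistical side is understood for finite realizable classes and a uniform annotator [3], through algorithms that search the whole class. To our knowledge, no efficient algorithm was known for linear classifiers, even on separable data. The obstacle is that the number of relevant labels is hidden and varies between examples. Where two labels are each reported half of the time, either both apply to every example or each applies to half of them. The noise cannot be inverted, and its rate depends on the input.

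We answer both questions for large margin linear classifiers, as summarized in Table 1.

**Table 1.** Overview for γ-separable data with m classes and n examples. Every relevant label is reported with probability at least β. Entries marked † assume hardness of Learning with Errors (LWE).

| Supervision | Result | Reference |
|---|---|---|
| All labels | loss $1/(\gamma^2n)$ | [4] |
| One label, uniform or known weights, deviation η | loss $(n^{-1/2}+\eta)/\gamma$, essentially optimal† | Thms. 1, 3 |
| One label, unknown weights | loss $\mathrm{poly}(m,1/\beta)\cdot\tilde O(1/(\gamma\sqrt n))$ | Prop. 2 |
| One label, known regular annotator | polynomial time | Thm. 2 |
| One label, unknown regular annotator | polynomial for fixed m or β, but not in general† | Thms. 2, 4 |
| One label, known arbitrary annotator | not polynomial† | Thm. 4 |

We make the following contributions.

- In § 3, we define the annotation models and show that the usual convex losses fail even with two classes.
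- In § 4.1, we construct an update whose expectation has the correct sign on every label, observed or not, and whose expected direction has $\ell_1$ norm exactly equal to the multilabel loss. This gives a Perceptron whose bound is the square root of the fully supervised one.
- In § 4.2, we learn from any regular annotator. This includes one that reports the largest object when sizes follow an unknown class-dependent distribution.
- In § 5, we prove the lower bounds.

## 2 Related Work

We review learning from positive labels, then halfspaces with noisy labels, and finally the tools that we borrow.

**Learning from positive labels.** Training methods for a single positive label are developed in [2], [5], and annotation bias is studied empirically in [6]. Menon et al. [7] identify the Bayes optimal scores of reductions that pick one relevant label.

Closest to us are Cohen et al. [3]. For a uniform annotator and a finite class $\mathcal H$ containing the target, they obtain precision and recall $1-\varepsilon$ from $O(\log|\mathcal H|/\varepsilon)$ examples by optimizing over $\mathcal H$. We obtain polynomial running time for linear classifiers and allow unknown biased annotators.

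In [8], the learner only has to output one correct label. De et al. [9] learn a single halfspace from its uniformly random satisfying assignments. There the normalizing constant is one unknown number, whereas here it changes with every example.

**Noisy halfspaces.** With a constant noise rate, margin halfspaces can be learned efficiently from $\tilde O(1/(\gamma\varepsilon)^2)$ examples, and there is statistical query evidence that $\tilde\Omega(1/(\gamma^{1/2}\varepsilon^2))$ are needed [10]. A one-vs-all reduction of our problem instead produces input-dependent (Massart) noise. The efficient algorithms for that model [11], [12] guarantee an error equal to the largest noise rate, which does not recover the label sets when their sizes vary. Multiclass noise that cannot be inverted is hard for statistical queries in the absence of a margin [13].

**Tools.** We analyze our Perceptron with Novikoff's argument [4]. Its weights are related to the inverse margin weights of [12]. Luce's model and regularity come from choice theory [14], [15]. In § 4.2 we use the multicalibration procedure of [16]; conditions under which multicalibration recovers a regression function are studied in [17].

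Our lower bounds use the passage from LWE [18], [19] to Gaussians with a hidden periodic direction [20], [21]. Mixing periods so that only the central layer stays sharp is an idea from [22], [23], and cutting out a layer with a quadratic appears in [24].

## 3 Multilabel Learning from a Single Label

This section introduces the performance metrics and annotation models, and explains why a new method is needed. All proofs are in the appendix.

**Notation.** An example is a triple $(x,Y,y)$, where $x\in\mathbb R^d$ has $\|x\|\le1$, the set $Y\subseteq\{1,\dots,m\}$ of relevant labels is nonempty, and $y$ is the reported label. The learner receives independent copies of $(x,y)$. A matrix $W$ with columns $w_j$ defines the classifier
$$h_W(x)=\{j:\langle w_j,x\rangle>0\}.$$
Let $\chi_Y(j)$ be $+1$ for $j\in Y$ and $-1$ otherwise. The data is **γ-separable** if some $W^*$ with $\|W^*\|_F\le1$ satisfies $\chi_Y(j)\langle w_j^*,x\rangle\ge\gamma$ for all $j$, almost surely. We write $e_j$ for the standard basis vectors and $[\![\cdot]\!]$ for indicators.

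### 3.1 Performance Metrics

The **subset error** of a classifier $h$ is $\Pr(h(x)\ne Y)$. Given class weights $\pi_j>0$, let $\pi(S)=\sum_{j\in S}\pi_j$ and define
$$\ell_\pi(S,Y)=1-\frac{\pi(S\cap Y)}{\pi(S)}\cdot\frac{\pi(S\cap Y)}{\pi(Y)},$$
with $\ell_\pi(\emptyset,Y)=1$. This is one minus the product of precision and recall, so it bounds the loss in each.

For equal weights we write $\ell$. Since $|S\setminus Y|\,|Y\setminus S|\ge0$, we have $1-\ell\le|S\cap Y|/|S\cup Y|$. Thus $\ell$ also controls the multilabel accuracy and the instance-averaged $F_1$ score used in [1]. The subset error is at most $m\,\mathbb E\ell$.

### 3.2 Annotation Models

An **annotator** σ assigns to every nonempty set $S$ a distribution $\sigma(\cdot|S)$ on $S$. The data follows σ if $y$ has law $\sigma(\cdot|Y)$ given $(x,Y)$. More generally, the **deviation** of the data from σ is
$$\eta=\mathbb E\,\big\|\Pr(y=\cdot\mid x,Y)-\sigma(\cdot|Y)\big\|_1 .$$
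The **visibility** is at least β if, almost surely, $\sigma(j|Y)\ge\beta$ for all $j\in Y$. We take $\beta\le1/2$.

A **Luce annotator** has $\sigma(j|S)=\pi_j/\pi(S)$. Equal weights give the **uniform annotator**.

**Definition 1.** An annotator is **regular** if $\sigma(j|Y)\ge\sigma(j|S)$ whenever $j\in Y\subseteq S$.

In words, adding objects to an image never makes an existing object more likely to be reported. Luce annotators are regular. So is the annotator that draws sizes $(Z_1,\dots,Z_m)$ from any joint distribution, independently of $(x,Y)$, and reports the largest relevant object. Dependence of the sizes on $x$ counts as deviation.

### 3.3 Convex Loss Functions

The natural approach is to minimize a convex loss of linear scores and decode a label set from them.

**Proposition 1.** Let $m=2$ and let the annotator be uniform. Let $L(1,\cdot),L(2,\cdot):\mathbb R^r\to[0,\infty)$ be convex, and let $\mathrm{dec}$ be any map from $\mathbb R^r$ to label sets. Suppose that the minimizers of $L(1,\cdot)+L(2,\cdot)$ form a nonempty set that is bounded up to translations leaving both losses unchanged. Then there are a separable distribution and linear maps $A_1,A_2,\dots$ such that $\mathbb EL(y,A_kx)$ tends to its infimum over linear maps, while the subset error of $\mathrm{dec}(A_kx)$ stays bounded away from zero.

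This covers the softmax loss, the multiclass SVM, its smoothed version, and the one-vs-all losses of [1].

## 4 Learning Algorithms

We begin with Luce annotators, for which a simple online method suffices, and then turn to general regular annotators.

### 4.1 Uniform and Luce Annotators

**Algorithm 1.** Start from $W_1=0$. Given the $t$-th example $(x,y)$, compute $u=W_t^\top x$ and predict $S=\{j:u_j>0\}$.

1. If $y\notin S$, let $g=e_y$.
2. If $y\in S$, draw $i\in S$ with probability $\pi_i/\pi(S)$ and let
$$g=\frac{u_i\,e_y-u_y\,e_i}{u_i+u_y}.$$
3. Update $W_{t+1}=W_t+xg^\top$.

Step 2 demotes a predicted label without knowing whether it is wrong. If two predicted labels are both relevant, the updates in which they exchange roles cancel in expectation, whatever the size of $Y$. If only one is relevant, both scores move in the right direction. The coefficients make the step orthogonal to $W_t$.

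**Lemma 1.** For every $u\in\mathbb R^m$ we have $\|g\|_1\le1$ and $\langle g,u\rangle\le0$. If $y$ is drawn from $Y$ by the Luce annotator with weights π, then $\bar g=\mathbb Eg$ satisfies
$$0\le\chi_Y(j)\,\bar g_j\le\frac{\pi_j}{\pi(Y)}\quad\text{for all }j,\qquad\quad\|\bar g\|_1=\ell_\pi(S,Y).$$

The resulting guarantee does not require separability. Define the normalized hinge loss on the complete, unobserved annotation by
$$\mathrm{Hinge}_\gamma(W^*)=\mathbb E\sum_{j=1}^m\frac{\pi_j}{\pi(Y)}\max\Big\{0,\;1-\frac{\chi_Y(j)\langle w^*_j,x\rangle}{\gamma}\Big\}.$$

**Theorem 1.** Let the data have deviation at most η from the Luce annotator with weights π. Let $W$ be drawn uniformly from $W_1,\dots,W_n$. For every $\gamma>0$ and every $W^*$ with $\|W^*\|_F\le1$,
$$\mathbb E\,\ell_\pi(h_W(x),Y)\le\mathrm{Hinge}_\gamma(W^*)+\frac1{\gamma\sqrt n}+\frac\eta\gamma .$$
The first term vanishes for a separator with margin γ.

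The algorithm needs no knowledge of γ, η, $n$, or the label cardinality. A step costs $O(md)$ operations, and kernels can be used as usual.

Unknown weights can be handled by running the algorithm on pairs of classes.

**Proposition 2.** Let the data be γ-separable and follow a Luce annotator with unknown weights and visibility at least β. There is a polynomial-time algorithm that, given β and $n$ examples, has expected subset error
$$O\Big(\frac{m^{3/2}}{\beta^3}\cdot\frac{1/\gamma+\sqrt{\log n}}{\sqrt n}\Big).$$

### 4.2 Regular Annotators

Under a general regular annotator, the odds between two labels depend on which other labels are present, and the cancellation in Lemma 1 is lost. Learning is still possible. Let
$$K\le\min\{2^m,(m+1)^{2/\beta}\}$$
be the number of label sets with at most $2/\beta$ elements.

**Theorem 2.** Let the data be γ-separable and follow an unknown regular annotator σ with visibility at least β. Given β, γ, and ε, one can find, with probability at least $9/10$, a linear classifier with subset error at most ε. The time and sample size are polynomial in $d,m,1/\beta,1/\gamma,1/\varepsilon$, and $K$. If the learner can evaluate σ, there is no dependence on $K$.

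The algorithm fits a forecast $c(x)$ of the reported label, with values in the probability simplex Δ, and reads off the set
$$S(c)=\{j:c_j\ge\beta/2\}.$$
If $S=S(c)$ contains $Y$, regularity implies that each $j\in S$ is reported with probability either zero or at least $\sigma(j|S)$. Wherever $c_j\le\sigma(j|S)$, the expected residual of label $j$ therefore has the sign of a linear function of $x$, so an error is detectable. The numbers $\sigma(j|S)$ sum to one, so the forecast cannot escape this test by exceeding all of them.

The first lemma below is the procedure of [16] in the form that we need. The second makes the argument above precise.

**Lemma 2.** Let $\mathcal E$ be a finite family of pairs $(j,E)$, where $E\subseteq\Delta$ is efficiently decidable. In time polynomial in $d,m,|\mathcal E|,1/\delta$, one can find with probability $19/20$ an efficiently computable forecast $c$ such that, for all $(j,E)\in\mathcal E$,
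$$\Big\|\mathbb E\big[\,[\![c(x)\in E]\!]\,\big([\![y=j]\!]-c_j(x)\big)\,x\,\big]\Big\|\le\delta.\tag{1}$$

**Lemma 3.** In the setting of Theorem 2, let $0<\varepsilon\le1$ and put
$$a=\gamma\beta/2,\qquad\kappa=\frac{a\varepsilon}{4m},\qquad\delta=\frac{a\kappa^2}{4m}.$$
Choose any numbers $t_j(S)\in[\sigma(j|S)-\delta,\sigma(j|S)]$. Suppose that, for every $j$, (1) holds for the three sets
$$E_j^0=\{c:j\notin S(c)\},\qquad E_j^i=\{c:j\in S(c),\ c_j\le t_j(S(c))+(i-1)\kappa\},\quad i=1,2.$$
Then $\Pr(S(c(x))\ne Y)\le\varepsilon$.

## 5 Optimality and Hardness

We now show that the restrictions in § 4 reflect computational barriers. A learner may output any classifier that can be evaluated in polynomial time.

### 5.1 Technical Background

An **LWE sample** is a pair $(\mathbf a,\langle\mathbf a,s_0\rangle+e)\in\mathbb Z_q^{N-1}\times\mathbb Z_q$ with $\mathbf a$ uniform. The errors $e$ and the entries of the common secret $s_0$ are independent $\mathcal N(0,N)$ variables rounded to integers. This is the standard normal form [19] of Regev's problem [18].

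**Assumption 1.** For every polynomially bounded prime $q=q(N)$, no polynomial-size circuit family distinguishes polynomially many LWE samples from uniform ones with non-negligible advantage.

Call $s\in\mathbb Z^N$ **short** if $s_N=1$ and $\|s\|_\infty\le N$. Except with negligible probability, $s=(-s_0,1)$ is short and all errors satisfy $|e|\le N$. As usual, real numbers are sampled to polynomially many bits, and we suppress the negligible error this causes.

### 5.2 Lower Bounds

We first construct a problem with two classes. Both labels are relevant except in a thin hidden layer, where only one is.

**Lemma 4.** Let $\xi\le2^{-10}$ and $\lambda\le1/2$ be at least inverse polynomial in $N$, and put $\mu=\lambda/(24N^3)$. For large $N$, every short $s$ defines a distribution $P_s$ with two classes and $d=N^2+N+1$ such that:

1. $P_s$ is $(\xi/N^8)$-separable.
2. Always $y\in Y$, and the deviation from the uniform annotator is at most $480\lambda\xi$ at every $x$.
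3. Under Assumption 1, for every learner running in time polynomial in $N$ and all large $N$, there is a short $s$ for which its subset error on $P_s$ exceeds $\mu/4$ with probability at least $1/2$.

**Theorem 3.** Suppose Assumption 1 holds. Fix $\alpha\in(0,1)$, $C\ge1$, and a learner running in time polynomial in $n,d,1/\gamma$. For all small enough γ, all $n\le\gamma^{-C}$, and all $\eta\in[0,1]$, there is a γ-separable distribution with $m=2$, $d\le\gamma^{-\alpha}$, $y\in Y$, and deviation at most η from the uniform annotator, on which
$$\mathbb E\,\ell(h(x),Y)\ge\gamma^\alpha\min\Big\{1,\;\frac1{\gamma\sqrt n}+\frac\eta\gamma\Big\}.$$

Both rate terms of Theorem 1 are thus optimal up to an arbitrarily small power of γ. In particular, an annotator that never reports a wrong label can create an error floor of essentially $\eta/\gamma$.

This barrier is computational. In these distributions, the question "is $y=j$?" has bounded noise once a constant fraction of the negative answers is flipped. Exhaustive empirical risk minimization then has error $O(d\log n/n)$ [25].

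Finally, Theorem 2 needs both regularity and some superpolynomial dependence such as $K$.

**Theorem 4.** Under Assumption 1, the guarantee of Theorem 2 cannot be achieved in time polynomial in $d,m,1/\beta,1/\gamma,1/\varepsilon$, even by a nonlinear classifier, in either of the following cases:

(a) the annotator is regular but unknown;

(b) the annotator is known and efficiently computable, but need not be regular.

## 6 Conclusion

One relevant label per example is enough to learn large margin multilabel classifiers efficiently. With uniform annotation, the cost is that the bound $1/(\gamma^2n)$ is replaced by its square root. Strong and even unknown preferences between classes can be overcome, while an unmodeled dependence on the input must be small compared with the margin.

We have not optimized the polynomial in Theorem 2 or evaluated the algorithms empirically. It remains open whether unknown, independent object sizes admit an algorithm that is polynomial in both $m$ and $1/\beta$.

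## Appendix A: Proofs from § 3

### A.1 Proof of Proposition 1

Let $L_0$ be the average of the two losses, with minimum $L_0^*$ attained at $u^*$. If some minimizing sequence of $L_0$ is never decoded as $\{1,2\}$, a single point with $Y=\{1,2\}$ proves the claim. Otherwise there is $\delta>0$ such that $\mathrm{dec}=\{1,2\}$ on the open set $O=\{L_0<L_0^*+\delta\}$.

The translations that leave both losses unchanged form a subspace. By convexity, $O'=\{L_0\le L_0^*+\delta/2\}$ is compact modulo this subspace. Hence there is $\tau\in(0,1)$ with $u+\tau(u-u')\in O$ for all $u,u'\in O'$.

Give each of $x_0=(1,0)/2$ and $x_1=(1,1)/2$ the set $\{1,2\}$ and probability $(1-t)/2$. Give $x_2=x_0+\tau(x_0-x_1)$ the set $\{1\}$ and probability $t$. The vectors $w_1=(1,0)$ and $w_2=(\tau/2,1)$ separate this distribution.

Some linear map sends all three points to $u^*$. Comparing with it, every $A$ whose risk is within $t$ of the infimum satisfies
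$$\tfrac{1-t}2\big(L_0(Ax_i)-L_0^*\big)\le t\big(L(1,u^*)+1\big),\qquad i=0,1.$$
For a small fixed $t$, this gives $Ax_0,Ax_1\in O'$. Then $Ax_2\in O$, so $x_2$ is misclassified. ∎

## Appendix B: Proofs from § 4

### B.1 Proof of Lemma 1

In step 1, $\langle g,u\rangle=u_y\le0$. In step 2, $\langle g,u\rangle=0$. In both cases $\|g\|_1\le1$.

Let $p_j=[\![j\in Y]\!]\pi_j/\pi(Y)$, and let $\hat p_j=\pi_j/\pi(S)$ for $j\in S$. For $j\notin S$ we have $\bar g_j=p_j$.

Now let $j\in S$ and $i\in S\setminus\{j\}$. The coefficient of $e_j$ in $g$ is $u_i/(u_i+u_j)$ when $j$ is reported and $i$ is drawn. It is $-u_i/(u_i+u_j)$ when $i$ is reported and $j$ is drawn. Therefore
$$\bar g_j=\sum_{i\in S}(p_j\hat p_i-p_i\hat p_j)\frac{u_i}{u_i+u_j}=\frac{\pi_j}{\pi(Y)}\sum_{i\in S}\hat p_i\big([\![j\in Y]\!]-[\![i\in Y]\!]\big)\frac{u_i}{u_i+u_j}.$$
This proves the bounds on $\chi_Y(j)\bar g_j$.

A pair $j\in S\cap Y$, $i\in S\setminus Y$ contributes $p_j\hat p_iu_i/(u_i+u_j)$ to $|\bar g_j|$ and $p_j\hat p_iu_j/(u_i+u_j)$ to $|\bar g_i|$. Its total contribution is $p_j\hat p_i$. Writing Prec and Rec for the two fractions in the definition of $\ell_\pi$, we get
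$$\|\bar g\|_1=(1-\mathrm{Rec})+\mathrm{Rec}\,(1-\mathrm{Prec})=\ell_\pi(S,Y).$$
If $S$ is empty, both sides equal one. ∎

### B.2 Proof of Theorem 1

By Lemma 1,
$$\|W_{t+1}\|_F^2=\|W_t\|_F^2+2\langle g_t,W_t^\top x_t\rangle+\|x_t\|^2\|g_t\|^2\le\|W_t\|_F^2+1.$$
With $u_t^*=W^{*\top}x_t$, it follows that
$$\sum_{t=1}^n\langle g_t,u^*_t\rangle=\langle W_{n+1},W^*\rangle\le\sqrt n.\tag{2}$$

Condition on the past and on $(x_t,Y_t)$, and drop the index $t$. If $y$ followed the Luce annotator, the conditional mean of $\langle g,u^*\rangle$ would be
$$\sum_j|\bar g_j|\,\chi_Y(j)u_j^*\ \ge\ \gamma\,\ell_\pi(S,Y)-\gamma\sum_j\frac{\pi_j}{\pi(Y)}\max\Big\{0,1-\frac{\chi_Y(j)u_j^*}\gamma\Big\},$$
again by Lemma 1. Since $|\langle g,u^*\rangle|\le1$, the actual law of $y$ changes this mean by at most the $\ell_1$ distance between the two laws. Hence
$$\mathbb E\langle g_t,u^*_t\rangle\ge\gamma\,\mathbb E\ell_\pi(h_{W_t}(x),Y)-\gamma\,\mathrm{Hinge}_\gamma(W^*)-\eta.$$
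Sum over $t$, apply (2), and divide by $\gamma n$. ∎

### B.3 Proof of Proposition 2

**Two classes.** Write the weights as $(\rho,1-\rho)$. If $Y=\{1,2\}$ has positive probability, then $\rho\in[\beta,1-\beta]$. Otherwise ρ plays no role, and we take $\rho=1/2$.

Given $2n'$ examples, run Algorithm 1 on the first half for every $\rho'$ in a grid of $[\beta,1-\beta]$ with mesh at most $1/\sqrt{n'}$. For the nearest grid point, the deviation is at most $1/\sqrt{n'}$. With weights $(\rho',1-\rho')$, every wrong set has loss at least β. By Theorem 1, the best of the $O(n'^{3/2})$ iterates has expected subset error at most $2/(\beta\gamma\sqrt{n'})$.

Select the iterate that minimizes, on the second half, the average of
$$Q(h)=\tfrac\beta2|h(x)|-[\![y\in h(x)]\!].$$
Given $x$, the excess of $Q(h)$ over its value for the true classifier has mean
$$\tfrac\beta2|h(x)\setminus Y|+\sum_{j\in Y\setminus h(x)}\big(\sigma(j|Y)-\tfrac\beta2\big).$$
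This is zero if $h(x)=Y$ and lies in $[\beta/2,2]$ otherwise. By Hoeffding's inequality and a union bound, $k\le n$ examples give expected subset error at most $R/\sqrt{k+1}$, where $R=O(\beta^{-2}(1/\gamma+\sqrt{\log n}))$.

**Many classes.** Fix a pair $\{i,j\}$ and let $P_{ij}=\Pr(y\in\{i,j\})$. Conditioned on this event, $(x,Y\cap\{i,j\},y)$ is γ-separable and follows a Luce annotator with visibility at least β. Learn $h_{ij}$ from the $n_{ij}$ examples that satisfy the condition.

Since $n_{ij}$ is binomial, $\mathbb E(n_{ij}+1)^{-1/2}\le(nP_{ij})^{-1/2}$. Whenever $Y$ meets $\{i,j\}$, the condition holds with probability at least β. Thus
$$\Pr\big(Y\cap\{i,j\}\ne\emptyset,\ h_{ij}(x)\ne Y\cap\{i,j\}\big)\le\frac R\beta\sqrt{P_{ij}/n}.\tag{3}$$

Output $h(x)=\{j:j\in h_{ij}(x)\text{ for all }i\ne j\}$. If none of the events in (3) occurs, every $j\in Y$ is kept, and every $j\notin Y$ is removed by its comparison with some $i\in Y$. Finally, $\sum P_{ij}=m-1$ implies $\sum\sqrt{P_{ij}}\le m^{3/2}$. ∎

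### B.4 Proof of Lemma 2

Start with the uniform forecast. In each round, estimate all the vectors in (1) to accuracy $\delta/4$ on fresh examples. Stop if all estimates have norm at most $3\delta/4$.

Otherwise, normalize a larger estimate, belonging to $(j,E)$, to a unit vector $v$. Its inner product with the true vector is at least $\delta/2$. Replace $c(x)$ by the Euclidean projection onto Δ of
$$c(x)+\tfrac\delta2\,[\![c(x)\in E]\!]\,\langle v,x\rangle\,e_j .$$
Projection does not increase the distance to $e_y$. So $\mathbb E\|e_y-c(x)\|^2$, which is at most 2, decreases by at least $\delta^2/2-\delta^2/4$. There are at most $8/\delta^2$ updates, and the forecast is evaluated by replaying them. By Chebyshev's inequality, polynomially many examples make all estimates accurate with probability $19/20$. ∎

### B.5 Proof of Lemma 3

Write $S=S(c(x))$, $t_j=t_j(S)$, and $p_j=\sigma(j|Y)$, which is zero for $j\notin Y$. Let
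$$Z_j=(p_j-c_j)\langle w_j^*,x\rangle\in[-1,1].$$
We regard the sets $E_j^i$ as events. Since $\|w_j^*\|\le1$, (1) gives $\mathbb E[Z_j;E_j^i]\le\delta$. Note that $Z_j\ge a$ whenever $j\in S\setminus Y$.

**Step 1: few relevant labels are missed.** On $E_j^0$ we have $c_j<\beta/2$. So $Z_j\ge a$ if $j\in Y$, and $Z_j\ge0$ otherwise. Hence $\Pr(j\in Y\setminus S)\le\delta/a$, and the event $F=\{Y\subseteq S\}$ satisfies
$$\Pr(F^c)\le m\delta/a=\kappa^2/4\le\varepsilon/4.$$
Consequently,
$$\mathbb E[Z_j;E_j^i\cap F]\le\delta+\Pr(F^c)\le\kappa^2/2,\qquad i=1,2.\tag{4}$$
On $F$, regularity gives $p_j\ge\sigma(j|S)\ge t_j$ for all $j\in Y$.

**Step 2: the forecast rarely exceeds the thresholds.** On $E_j^1\cap F$ we have $Z_j\ge a(t_j-c_j)$. For $j\in Y$ this follows from $p_j\ge t_j\ge c_j$ and $\gamma\ge a$. For $j\notin Y$ it follows from $Z_j\ge a$. By (4),
$$\mathbb E\Big[\sum_{j\in S}(t_j-c_j)_+;F\Big]\le\frac{m\kappa^2}{2a}.$$
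On $F$ the set $S$ is nonempty, so $\sum_{j\in S}c_j\le1\le\sum_{j\in S}t_j+m\delta$. Therefore
$$\mathbb E\Big[\sum_{j\in S}(c_j-t_j)_+;F\Big]\le\frac{m\kappa^2}{2a}+m\delta\le\frac{m\kappa^2}a.$$
By Markov's inequality, the probability that $F$ holds and $c_j>t_j+\kappa$ for some $j\in S$ is at most $m\kappa/a=\varepsilon/4$.

**Step 3: few irrelevant labels remain.** On $E_j^2\cap F$ we have $Z_j\ge-\kappa$ for $j\in Y$ and $Z_j\ge a$ for $j\notin Y$. By (4),
$$\Pr(E_j^2\cap F,\ j\notin Y)\le(\kappa^2/2+\kappa)/a\le\varepsilon/(2m).$$
If $S\ne Y$, one of the events bounded in the three steps occurs. Their total probability is at most ε. ∎

### B.6 Proof of Theorem 2

Take the parameters of Lemma 3 for the accuracy $\varepsilon'=\gamma\varepsilon/(100m)$. If σ can be evaluated, apply Lemma 2 directly to the $3m$ pairs $(j,E_j^i)$.

If σ is unknown, apply Lemma 2 with tolerance $\delta/K$. For each $j$, use $E_j^0$ and all sets
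$$\{c:S(c)=S_0,\ c_j\le t+(i-1)\kappa\},$$
where $j\in S_0$, $|S_0|\le2/\beta$, $t\in\delta\mathbb Z\cap[0,1]$, and $i\in\{1,2\}$. This family does not depend on σ. For the analysis, let $t_j(S)$ be $\sigma(j|S)$ rounded down to a multiple of δ. Since $|S(c)|\le2/\beta$, each $E_j^i$ is a disjoint union of at most $K$ members of the family. It therefore satisfies (1).

In both cases, Lemma 3 shows that $S(c(x))$ has subset error at most $\varepsilon'$ with probability $19/20$.

To obtain a linear classifier, take $\lceil1/\varepsilon'^2\rceil$ fresh inputs. Label each with a uniform element of $S(c(x))$, or arbitrarily if this set is empty, and run Algorithm 1 with equal weights. The deviation from the uniform annotator is at most $2\varepsilon'$. By Theorem 1, the expected subset error is at most $3m\varepsilon'/\gamma=0.03\,\varepsilon$. Markov's inequality completes the proof. ∎

## Appendix C: Proofs from § 5

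### C.1 A Sampling Procedure

Let $G$ be the density of $\mathcal N(0,N^2I_N)$, set to zero outside the ball $\|v\|\le N^2$ and not renormalized. A short $s$ has $1\le\|s\|^2\le N^3$ and $\|s\|_1\le N^2$.

Before truncation, $z=\langle s,v\rangle$ is Gaussian with standard deviation between $N$ and $N^3$. By Markov's inequality, the ball has probability at least $1/2$, both unconditionally and given any value $|z|\le1$. Hence, for large $N$,
$$\text{under }G,\text{ the density of }z\text{ is at least }1/(6N^3)\text{ on }[-1,1].\tag{5}$$

Let $\psi_\omega$ be the 1-periodic function equal to $1/(2\omega)$ within distance ω of an integer, and zero elsewhere.

**Lemma 5.** Let $(y,r,\theta,\omega)$ be an efficiently sampleable tuple with $1\le r\le N$ and $\omega_0\le\omega\le1/2$. Put
$$H_y(z)=\mathbb E[\psi_\omega(rz-\theta)\mid y].$$
There is an efficient procedure that takes an element of $\mathbb Z_q^N$ and either rejects or outputs a pair $(v,y)$, with the following properties.

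- For a uniform input, the output has sub-probability density $\frac12\Pr(y)G(v)$.
- For an LWE sample with short $s$ and $|e|\le N$, the outcome is within total variation distance $N^2/(q\omega_0)$ of one with sub-probability density $\frac12\Pr(y)G(v)H_y(\langle s,v\rangle)$.

**Proof.** Draw the tuple, a uniform $U\in[0,1)^N$, and a uniform $e'\in[-\omega,\omega]$. Set
$$\tau=(\text{input}+U)/q+(\theta+e')\,e_N\pmod 1.$$
For a uniform input, τ is uniform on the torus and independent of the tuple.

For an LWE sample, the first $N-1$ coordinates of τ are uniform, and
$$\langle s,\tau\rangle\equiv\theta+e'+(e+\langle s,U\rangle)/q\pmod1.$$
The last term is independent of $e'$ and has absolute value at most $2N^2/q$. Deleting it costs at most $N^2/(q\omega_0)$ in total variation. Since $s_N=1$, the point τ then has density $\psi_\omega(\langle s,\tau\rangle-\theta)$ given the tuple.

Let $g_r$ be the density of $\mathcal N(0,r^2N^2I_N)$. Choose $X\in\tau+\mathbb Z^N$ with probability $g_r(X)/2$, and reject with the remaining probability. A unimodal density sums over a shift of $\mathbb Z$ to at most one plus its maximum, so
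$$\sum_Xg_r(X)\le\Big(1+\frac1{\sqrt{2\pi}N}\Big)^N<2.$$
The step is therefore well defined. It is efficient because $g_r$ is a product.

Since $s$ is an integer vector, $X$ has density $g_r(X)/2$ in the uniform case and $g_r(X)\psi_\omega(\langle s,X\rangle-\theta)/2$ in the LWE case. Output $v=X/r$ and $y$ if $\|v\|\le N^2$, and reject otherwise. ∎

In each application below, the acceptance probability and $\omega_0$ are at least inverse polynomial. Any prescribed polynomial number of examples can thus be produced from polynomially many inputs, and a large enough polynomial $q$ makes the total simulation error at most $1/100$. For uniform inputs, $y$ is independent of $v$. We use the features
$$x=(v\otimes v,\ v,\ 1)/(2N^4),$$
which satisfy $\|x\|\le1$.

### C.2 Proof of Lemma 4

**Construction.** Let $y$ be uniform on the labels $\pm1$, and let $\omega=\xi/2$.

- With probability $1-\lambda$, draw $r$ uniformly from $[1,2]$ and, independently, θ uniformly from $[1/32,31/32]$.
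- With probability λ, draw $r$ from the density $\varrho(r)=\max\{0,2-4|r-3/2|\}$ and put $\theta=ry\xi$.

Then
$$H_y(z)=(1-\lambda)B(z)+\lambda A_0(z-y\xi)+\lambda A_1(z-y\xi).$$
Here $B$ comes from the first case. The terms $A_0$ and $A_1$ split $\int\varrho(r)\psi_\omega(rz)\,dr$ according to whether the integer near $rz$ is zero or not. Let $P_s$ be the law of the output of Lemma 5 with the stated density, conditioned on acceptance.

The function $B$ vanishes for $|z|\le1/128$, since then $|rz|\le1/64$ while $\omega<1/64$. For $|z|\ge1/4$, the variable $rz$ is uniform on an interval of length $|z|$. The points of this interval within $1/16$ of an integer have total length at most $\lceil|z|\rceil/8\le|z|/2$. At every other point, the average of $\psi_\omega(rz-\theta)$ over θ is at least one. Hence $B(z)\ge1/2$ for $|z|\ge1/4$.

The function $A_0$ is supported on $[-\xi/2,\xi/2]$, and its integral is $\int\varrho(r)r^{-1}dr\ge1/2$.

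The function $A_1$ is even and vanishes for $|z|\le1/3$. For $z>0$ and $e'$ uniform on $[-\omega,\omega]$,
$$A_1(z)=\mathbb E\sum_{k\ge1}\frac1z\,\varrho\Big(\frac{k+e'}z\Big).$$
At most $z+1$ terms are nonzero. Each is continuous and has derivative at most $10/z^2$ in absolute value almost everywhere. Since $10(z+1)/z^2\le120$ for $z\ge1/3$, the function $A_1$ is 120-Lipschitz.

Thus $H_y$ is supported on $\{yz\in[\xi/2,3\xi/2]\}\cup\{|z|\ge1/128\}$. Define $Y=\{\operatorname{sign}z\}$ on the first part and $Y=\{-1,+1\}$ on the second. By (5), the first part has mass at least
$$\tfrac12\cdot\lambda\cdot\tfrac12\cdot\frac1{6N^3}=\mu$$
before conditioning. So both the acceptance probability and $P_s(|Y|=1)$ are at least μ.

**Part 1.** Use the scores $256z^2\pm z$ for the labels $\pm1$. If $\xi/4\le|z|\le2\xi$, then $256|z|\le1/2$. The score of $\operatorname{sign}z$ is then at least $\xi/4$, and the other is at most $-\xi/8$. If $|z|\ge1/160$, both scores exceed $\xi/8$. These ranges leave room to perturb $z$ by $\xi/4$.

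The weights $(256\,s\otimes s,\pm s,0)$ have Frobenius norm at most $364N^3$. The normalized margin is therefore at least $\xi/(5824N^7)\ge\xi/N^8$.

**Part 2.** By construction $y\in Y$. When both labels are relevant, $y$ has conditional mean
$$b(z)=\frac{H_{+1}(z)-H_{-1}(z)}{H_{+1}(z)+H_{-1}(z)},$$
and the deviation is $|b(z)|$. The numerator is at most $240\lambda\xi$ in absolute value. It vanishes unless $|z|\ge1/4$, in which case the denominator is at least $1/2$.

**Part 3.** For a classifier $h$, put $f(x)=[\![+1\in h(x)]\!]-[\![-1\in h(x)]\!]$. If $h(x)=Y$, then $yf(x)=[\![|Y|=1]\!]$. So subset error at most $\mu/4$ implies $\mathbb E\,yf(x)\ge\mu/2$.

Suppose the claim fails for infinitely many $N$. Run the learner, with its time bound enforced, on outputs of Lemma 5. Estimate $\mathbb E\,yf(x)$ on $O(1/\mu^2)$ fresh outputs, and accept if the estimate exceeds $\mu/4$. LWE inputs are accepted with probability at least $0.4$. For uniform inputs, $\mathbb E\,yf(x)=0$ for every $h$, and they are accepted with probability at most $0.1$. This contradicts Assumption 1. ∎

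### C.3 Proof of Theorem 3

Suppose the statement fails along a sequence of triples $(\gamma,n,\eta)$ with $\gamma\to0$. Put
$$N=\lfloor\gamma^{-\alpha/12}\rfloor,\quad\xi=N^8\gamma,\quad\nu=\max\Big\{\eta,\frac1{4\sqrt n}\Big\},\quad\lambda=\min\Big\{\frac12,\frac\nu{480\xi}\Big\},$$
and pass to a subsequence with distinct values of $N$. Then $\xi\le\gamma^{1/3}$ and $d\le\gamma^{-\alpha}$. The quantities $n,1/\gamma,1/\xi,1/\lambda$ are polynomially bounded in $N$. Lemma 4 provides a γ-separable $P_s$, with deviation at most ν at every point, on which the subset error exceeds $\mu/4$ with probability at least $1/2$.

If $\nu=\eta$, we use $P_s$. Otherwise we use the distribution $P_s'$ with the same law of $(x,Y)$ and an exactly uniform annotator. The Kullback–Leibler divergence of $P_s$ from $P'_s$ is at most $\nu^2$. By Pinsker's inequality, their $n$-fold products are within total variation distance $\sqrt{n\nu^2/2}<1/4$. Every classifier has the same subset error under both.

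In either case, the subset error exceeds $\mu/4$ with probability at least $1/4$. With two classes, a wrong set has $\ell\ge1/2$. Therefore
$$\mathbb E\ell\ge\frac\mu{32}\ge\Omega(N^{-11})\min\Big\{1,\frac{n^{-1/2}+\eta}\gamma\Big\}.$$
For large $N$, the first factor exceeds $N^{-12}\ge\gamma^\alpha$, a contradiction. ∎

### C.4 Proof of Theorem 4

**Case (a).** We encode the input in additional labels, so that dependence on $x$ becomes dependence on $Y$.

Take $P_s$ with $\lambda=1/2$ and $\xi=N^{-3}$. Round each coordinate of $v$ towards zero to a multiple of $N^{-6}$. This changes $z$ by at most $N^{-4}\le\xi/4$, so the scores in Part 1 of Lemma 4 still determine the original label set with the same margin.

The rounded vector has a code of $k=O(N\log N)$ bits. Add two labels for each bit, exactly one of which is relevant according to its value. Then $m=2k+2$. Compute the features from the rounded vector, append the bits as signs, and rescale. The margin is inverse polynomial in $N$.

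For a set $C$ of code labels that describes a rounded vector with both original labels relevant, let $\bar b(C)$ be the conditional mean of $b(z)$ given that vector. For all other $C$, let $\bar b(C)=0$. For large $N$ we have $|\bar b|\le240/N^3\le1/(2m)$.

Define σ on a set $C\cup T$, where $T\subseteq\{\pm1\}$, as follows. Treat a nonempty $T$ as one item and each code label as one item, and pick an item uniformly. If the item is $T=\{\pm1\}$, report $\pm1$ with probability $(1\pm\bar b(C))/2$. Otherwise report its only label.

To check regularity, enlarge the set. The number of items cannot decrease, so a label that formed an item by itself cannot gain probability. If $T=\{\pm1\}$ already, a strictly larger set has at least one more code label. The labels $\pm1$ then cannot gain probability either, because
$$\frac{1-1/(2m)}{|C|+1}\ge\frac{1+1/(2m)}{|C|+2}.$$
The visibility is at least $1/(2m)$.

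Examples for σ can be generated from those of $P_s$ without knowing $s$. Keep $y$ with probability $1/(k+1)$, and otherwise report a uniform relevant code label. A polynomial-time learner with $\varepsilon=\mu/4$, restricted to the labels $\pm1$, would contradict Lemma 4.

**Case (b).** Let the labels be the integers in $[-N^5,N^5]$. In Lemma 5, draw $y$ uniformly, draw $P$ uniformly from $\{2,\dots,N\}$, and draw $l$ uniformly from the residues modulo $P$ other than that of $y$. Put
$$r=N/P,\qquad\theta=l/P,\qquad\omega=1/(4P).$$
Then $H_y(z)$ vanishes unless $Nz$ is within $1/4$ of an integer $i$. In that case
$$H_y(z)=2\Lambda(i-y),\qquad\Lambda(t)=\frac1{N-1}\sum_{P=2}^N\frac P{P-1}[\![P\nmid t]\!].$$
Since $|Nz|\le N^{4.5}$, the integer $i$ is a label.

We have $\Lambda(0)=0$. For $0<|t|\le2N^5$ and large $N$, we have $1/N\le\Lambda(t)\le2$, because the least common multiple of $2,\dots,N$ grows exponentially. By (5), the acceptance probability is at least inverse polynomial.

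Let $Y$ consist of all labels except $i$. The scores $(Nz-j)^2-1/4$ separate the data with inverse polynomial margin. The reported label follows
$$\sigma(j|Y)=\frac{\Lambda(i-j)}{\sum_{j'}\Lambda(i-j')}\in\Big[\frac1{2Nm},\frac{2N}{m-1}\Big],\qquad j\in Y.$$
Extend σ uniformly to the remaining sets. It is efficiently computable and does not depend on $s$.

Suppose a learner returns $h$ with subset error at most $1/(8N)$. Let $\hat\imath(x)$ be the smallest label omitted by $h(x)$, or $0$ if there is none. If $h(x)=Y$, then $y\ne\hat\imath(x)$. Hence
$$\Pr(y=\hat\imath(x))\le\frac1{8N}\cdot\frac{2N}{m-1}\le\frac1{2m}.$$
For uniform inputs, this probability equals $1/m$ for every $h$. Polynomially many fresh examples distinguish the two cases, contradicting Assumption 1. ∎
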